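\documentclass[aps,pre]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Extended modes and avoided localization at the isostatic points\\
of the Laplacian random block matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the mean field model of a jammed packing given by the Laplacian
random block matrix on the $(Z_1,Z_2)$-biregular tree, with independent
uniformly distributed contact versors. At every isostatic point
$(Z_1-d)(Z_2-d)=d^2$, in every fixed dimension $d\ge2$, we prove that there is
an interval of frequencies $[0,\omega_0)$ in which the spectrum is almost
surely purely absolutely continuous and energy is transported ballistically.

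We determine the order of magnitude, for $\omega\to0$, of all the moments of
order $q\ge1$ of the local density of states. On the $2d$-regular tree
Parisi's localization indicator is of order $\omega^{-1/2}$ for $d=2$, of
order $\log(1/\omega)$ for $d=3$, and bounded for $d\ge4$. The avoided
localization transition which he conjectured therefore occurs there exactly
in dimensions two and three.

\vskip 0.3cm
Keywords: random block matrix, isostatic point, delocalization,
absolutely continuous spectrum, cavity method
\end{abstract}
\maketitle

\section{Introduction}

At the jamming threshold a packing of soft spheres has as many contacts as
degrees of freedom, and its density of vibrational states $D(\omega)$ stays of
order one down to $\omega=0$ \cite{ohern,wnw}. Simulations indicate that the
modes of this plateau are extended and carry energy at a rate which hardly
depends on the frequency \cite{xu}, although they do not resemble plane waves.

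In \cite{parisi} Parisi replaced the contact network by a random regular graph
with independent random contact versors. For the isostatic degree $Z=2d$ he
conjectured a plateau and an \emph{avoided localization transition} at
$\omega=0$. This means that the low frequency modes are extended, so that the
ratio $I_2(\omega)$ between the second moment and the squared mean of the
local density of states is finite, but that $I_2(\omega)$ diverges for
$\omega\to0$. His data in $d=3$ could not separate a small power from a
logarithm, and he asked what happens in other dimensions. In \cite{benetti}
further numerical evidence for this picture was found in $d=3$, together with
a possible logarithmic divergence of $D(\omega)$.

The limit $d\to\infty$ of the spectral distribution has been obtained in
\cite{parisi,CZ,PC}. In \cite{pernici} the model has been extended to
bipartite biregular graphs, for which the isostatic condition is
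$(Z_1-d)(Z_2-d)=d^2$. The simulations made there at finite $d$ show a peak of
$D(\omega)$ at zero, which is higher for the degrees $(4,12)$ than for the
$6$-regular graph. The related problem of the rank of the rigidity matrix of
sparse random graphs is treated in \cite{peled}.

Absolutely continuous spectrum on trees is known for weak disorder
\cite{klein,fhs} and for concentrated degrees \cite{ab}. For the Anderson
model it also follows from a resonance criterion \cite{aw}, which locates the
mobility edges at large degree \cite{al}. Recent results on quantum
percolation are in \cite{bo,gw}. For operators with chiral symmetry, the
spectral mass near zero energy has been studied in \cite{cs}, and the tails of
the local density of states at zero energy in \cite{vkla}. The isostatic
network has no on-site potential and no small parameter, and we know of no
previous proof that its modes are extended.

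We prove this at every isostatic point with $d\ge2$, in an interval
$[0,\omega_0)$ whose length we do not estimate. We then find the order of
magnitude of all the moments of order $q\ge1$ of the local density of states.
If $Z_1\le Z_2$, the indicator $I_2$ diverges at zero frequency if and only if
$Z_1\le d+3$. We also obtain the limit law of the local density of states, and
we show that energy spreads with a speed at least of order $1/D(\omega)$.

At zero frequency the cavity equation is homogeneous \cite{parisi}, so its
solutions can be multiplied by a complex number. The phase of this number
decides whether a branch of the tree absorbs energy. We show that an exact
form of Maxwell's count selects the phase of a pure damper, from whichever
direction the complex frequency tends to zero. A continuity argument then
leads from imaginary to real frequencies. The high moments need a second
ingredient: the balance of forces makes it very unlikely that a branch behaves
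as an undamped spring, and this suppresses narrow resonances.

Section II contains the model, the results and the cavity equations.
In Section III we bound moments under a tightness assumption. In Section IV we
prove that this assumption holds at all small complex frequencies. In
Section V we deduce the theorems. Appendix A contains an estimate on sums of
random projectors.

\section{Laplacian random block matrix at the isostatic points}

\subsection{Definitions and results}

Throughout the paper we fix integers $d\ge2$ and $d<Z_1\le Z_2$ such that
\begin{equation}
\frac d{Z_1}+\frac d{Z_2}=1, \label{iso}
\end{equation}
that is $(Z_1-d)(Z_2-d)=d^2$. Then $Z_2\ge2d\ge d+2$. The regular case is
$Z_1=Z_2=2d$.

Consider the infinite tree whose nodes of type $a=1,2$ have $Z_a$ neighbors,
all of type $3-a$. The edges carry independent versors $v_e$, uniformly
distributed on the unit sphere of $\mathbb R^d$. Put $X_e=v_ev_e^T$. For a
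square summable displacement $u_i\in\mathbb C^d$ define
\begin{equation}
(Ru)_e=v_e\cdot(u_i-u_j),\qquad L=R^*R,
\end{equation}
where $e=(i,j)$ and $i$ has type $1$; the dot product is bilinear. The blocks
of $L$ are $L_{ij}=-X_{ij}$ for neighbors and $L_{ii}=\sum_jX_{ij}$.

Let $\mu_i$ be the local distribution of frequencies, defined by
$\int\varphi\,d\mu_i=\frac1d\tr\varphi(\sqrt L)_{ii}$. The local density of
states $D_i(\omega)$ is the density of its absolutely continuous part. We
write $\langle\cdot\rangle$ for the expectation when $i$ has type $a$ with
probability $d/Z_a$, the proportion of this type in a finite biregular graph.
Put
\begin{equation}
D(\omega)=\langle D_i(\omega)\rangle,\qquad
I_q(\omega)=\frac{\langle D_i(\omega)^q\rangle}{D(\omega)^q},\qquad
q_c=\frac{Z_1-d+1}2 .
\end{equation}
Statements on functions of $\omega$, including limits, are meant outside a
deterministic set of Lebesgue measure zero. The symbol $\asymp$ means that the
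ratio of the two sides lies between two positive constants. All constants may
depend on $d,Z_1,Z_2$ and on the order of the moment considered.

{\bf Theorem 1.} There is $\omega_0>0$ such that, almost surely, the spectrum
of $\sqrt L$ in $[0,\omega_0)$ is purely absolutely continuous, and
$D_i(\omega)>0$ for every node $i$ and almost every $\omega\in(0,\omega_0)$.

{\bf Theorem 2.} Let $q>1$. For all sufficiently small $\omega>0$, depending
on $q$, $I_q(\omega)$ is finite. If $Z_1\ge d+2$,
\begin{equation}
I_q(\omega)\asymp
\begin{cases}
1,&q<q_c,\\ \log(1/\omega),&q=q_c,\\ \omega^{q_c-q},&q>q_c.
\end{cases}
\end{equation}
If $Z_1=d+1$, then
$I_q(\omega)\asymp\omega^{1-q}\,[\log(1/\omega)]^{-(q+1)/2}$.

{\bf Theorem 3.} There are independent positive random variables $x_1,x_2$
with the following properties. Let $x_{a,f}$ be independent copies of $x_a$,
and let $v,v_f$ be independent uniform versors. Then
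\begin{equation}
\frac1{x_a}\overset{\rm law}{=}
v^T\Big(\sum_{f=1}^{Z_a-1}x_{3-a,f}X_f\Big)^{-1}v. \label{hom}
\end{equation}
Put $G_a^0=(\sum_{f=1}^{Z_a}x_{3-a,f}X_f)^{-1}$,
$A_0=\sum_aZ_a^{-1}\E\tr G_a^0$ and $B_0=\E\frac{x_1x_2}{x_1+x_2}$.
For a node $i$ of type $a$ and $\omega\to0$,
\begin{equation}
D(\omega)D_i(\omega)\longrightarrow\frac{4B_0}{\pi^2d}\tr G_a^0
\qquad\text{in law}.
\end{equation}
If $Z_1\ge d+2$, then $D(\omega)\to\frac2\pi\sqrt{A_0B_0}\in(0,\infty)$.
If $Z_1=d+1$, then $D(\omega)\asymp\sqrt{\log(1/\omega)}$.

\vspace{2mm}
To describe transport, give a unit tension to the spring $e$ in the network at
rest. The tensions at time $t$ are $\cos(t\sqrt{RR^*})\delta_e$, with Laplace
transform $\mathcal E(\zeta)\delta_e$, where
$\mathcal E(\zeta)=\zeta(RR^*+\zeta^2)^{-1}$. By Plancherel's theorem,
\begin{equation}
Q_{\omega,\eta}(n)=
\frac{\E\sum_{f:\,{\rm dist}(e,f)\le n}|\mathcal E_{fe}(\eta-i\omega)|^2}
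{\E\sum_f|\mathcal E_{fe}(\eta-i\omega)|^2}
\end{equation}
is the fraction of the elastic energy at frequency $\omega$ found within
distance $n$ of $e$, at times of order $1/\eta$.

{\bf Theorem 4.} There are $C,c>0$ such that, for $0<\omega<\omega_0$ and
$b>0$,
\begin{equation}
\limsup_{\eta\to0^+}\;Q_{\omega,\eta}\Big(\frac{b}{\eta D(\omega)}\Big)\le Cb^c .
\end{equation}

In particular, for $Z_1\ge d+2$ the speed of transport does not vanish with
the frequency.

{\bf Corollary 1.} Consider the same model on $(Z_1,Z_2)$-biregular graphs
with $N\to\infty$ nodes and $o(N)$ cycles of each fixed length. For
$Z_1=Z_2$ the graphs need not be bipartite. Let $\psi_k$ be an orthonormal
basis of modes, with frequencies $\omega_k$, and let $0<\omega_1<\omega_0$.
The expected fraction of modes with $\omega_k\le\omega_1$ has a positive
limit, and their inverse participation ratios satisfy
\begin{equation}
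\frac1N\,\E\sum_{\omega_k\le\omega_1}\sum_i|\psi_k(i)|^4\longrightarrow0 .
\end{equation}

\subsection{Cavity equations}

Let $\Hp=\{\re\zeta>0\}$. We always take $\zeta=\eta-i\omega$ with $\eta>0$
and $\omega\ge0$. Put $\G(\zeta)=\zeta(L+\zeta^2)^{-1}$. The function
$\frac1{\pi d}\re\tr\G_{ii}$ is the Poisson integral of the symmetrization of
$\mu_i$. By the theorems of Fatou and Fubini, for almost every $\omega>0$ one
has almost surely
\begin{equation}
D_i(\omega)=\frac2{\pi d}\lim_{\eta\to0^+}\re\tr\G_{ii}(\eta-i\omega).
\label{fatou}
\end{equation}

Delete the spring $e=(i,j)$ and let $\G^{(j)}$ be the operator $\G$ of the
branch containing $i$. Define the cavity impedance $\hat g_{i\to j}$ by
$1/\hat g_{i\to j}=\zeta+v_e^T\G^{(j)}_{ii}v_e$. The Schur complement formula
gives the cavity equations of \cite{parisi}:
\begin{equation}
\G_{ii}=\Big(\zeta+\sum_{l}\hat g_{l\to i}X_{il}\Big)^{-1},\qquad
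\G^{(j)}_{ii}=\Big(\zeta+\sum_{l\ne j}\hat g_{l\to i}X_{il}\Big)^{-1}.
\end{equation}
The matrix $\G_{ii}^{(j)}$ is independent of $v_e$ and its law is rotation
invariant. Hence $\hat g_{i\to j}$, $\hat g_{j\to i}$ and $v_e$ are
independent.

The number $1/\hat g-\zeta$ is an average of $(\zeta+\lambda/\zeta)^{-1}$ over
$\lambda\in[0,Z_1+Z_2]$. It therefore lies in a deterministic compact subset
of $\Hp$, locally uniformly in $\zeta$, and so does $\hat g$.

Write $\hat g_a$ for an impedance leaving a node of type $a$. We rescale by a
number $s>0$:
\begin{equation}
g=\hat g/s,\qquad r=1/g,\qquad \sigma=s\zeta,\qquad\tau=\zeta/s .
\end{equation}
Unless otherwise stated, $s=s(\zeta)$ is the continuous function fixed by
\begin{equation}
\E\frac{|g_2|}{1+|g_2|}=\frac12. \label{norm}
\end{equation}
Let $\nu_a$ be the law of $g_a$. When $g_1$ and $g_2$ occur in the same
formula they are independent. One has $\re(r_a-\sigma)>0$.

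A \emph{star} of type $a$ consists of $Z_a$ inputs $g_e$ with law $\nu_{3-a}$
and $Z_a$ uniform versors $v_e$, all independent. Its resolvent $G=G_a$ and
its outputs $g_e'=1/r_e'$ are given by
\begin{equation}
G=\Big(\tau+\sum_fg_fX_f\Big)^{-1},\qquad
r_e'=\sigma+v_e^TM_e^{-1}v_e,\qquad M_e=\tau+\sum_{f\ne e}g_fX_f .
\label{star}
\end{equation}
Each $g_e'$ has law $\nu_a$ and is independent of $g_e$, and $G_a$ has the law
of $s\G_{ii}$. We write $\E_v$ for the average over the versors alone.

Put $G_{ef}=v_e^TGv_f$. The rank one inversion formula and the trace of
$GG^{-1}$ give
\begin{equation}
Gv_e=\frac{M_e^{-1}v_e}{1+g_e(r_e'-\sigma)},\qquad
g_eG_{ee}=\frac{r_e'-\sigma}{r_e+r_e'-\sigma},\qquad
\tau\tr G+\sum_eg_eG_{ee}=d. \label{trace}
\end{equation}
Take the expectation of the last identity, divide by $Z_a$ and sum over $a$.
By Eq.~(\ref{iso}) the constants cancel, and Maxwell's count takes the form
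\begin{equation}
\tau A=\sigma B,\quad\text{that is}\quad A=s^2B;\qquad
A=\sum_a\frac{\E\tr G_a}{Z_a},\qquad B=\E\frac1{r_1+r_2-\sigma}.
\label{maxwell}
\end{equation}

Finally fix an output $e$ and write $v=v_e$, $r'=r_e'$, $u=M_e^{-1}v$ and
$F_f=g_f\,v_f\cdot u$ for $f\ne e$. The $F_f$ are the forces transmitted by a
unit force applied along $v$. One has
\begin{equation}
v=\tau u+\sum_{f\ne e}F_fv_f,\qquad
r'=\sigma+\bar\tau|u|^2+\sum_{f\ne e}|F_f|^2r_f. \label{balance}
\end{equation}
The second identity follows by conjugating the first and multiplying it by
$u$. By the Cauchy--Schwarz inequality the first also gives
\begin{equation}
1\le Z_2\Big(|\tau|^2|u|^2+\sum_{f\ne e}|F_f|^2\Big). \label{cs}
\end{equation}

\section{Moments of the cavity impedances}

As in \cite{fhs}, we measure the distance from the boundary of $\Hp$ in the
hyperbolic metric. Define
\begin{equation}
\gamma(g)=\frac{1+|g|^2}{\re g}=\gamma(1/g)\ge2,\qquad
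m_a(p)=\E\,\gamma(g_a)^p .
\end{equation}
The sets $\{\gamma\le T\}$ are compact in $\Hp$. For each fixed $\zeta$ all
the $m_a(p)$ are finite.

For $n\ge d$ inputs put $\gamma_f=\gamma(g_f)$ and
$\beta=\|(\sum_fX_f/\gamma_f)^{-1}\|$. Let $\Gamma_\ell$ be the geometric mean
of the $\ell$ largest $\gamma_f$. In Appendix A it is shown that, given the
inputs,
\begin{equation}
\Pb_v(\beta>x)\le C(\Gamma_\ell/x)^{\ell/2},\qquad 1\le\ell\le n-d+1.
\label{net}
\end{equation}
For independent inputs with law $\nu_a$ it follows that
\begin{equation}
\E\beta^p\le C\,\E\Gamma_\ell^p\le C\,m_a(p/\ell)^\ell,\qquad 0<p<\ell/2.
\label{netm}
\end{equation}

\subsection{Tightness implies moment bounds}

Call $\zeta$ \emph{$T$-admissible} if $|\sigma|,|\tau|\le2$ and
$\Pb(\gamma(g_2)>T)\le\delta_0$. The number $\delta_0>0$ is fixed in the next
proof and depends only on $d,Z_1,Z_2$. The constants in the statements of this
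section may depend on $T$, but not on $\zeta$.

{\bf Lemma 1.} Let $\zeta$ be $T$-admissible. Then $m_1(9/20)\le C$ and
\begin{equation}
\E|r_1+r_2-\sigma|^{-21/20}+\E|g_1+g_2|^{-21/20}\le C. \label{edge}
\end{equation}
If $Z_a\ge d+2$, then also $m_a(3/5)\le C$ and $\E\|G_a\|^{6/5}\le C$.

{\it Proof.} Fix an output of a star of type $a$. Put $J=\re r'$ and
$w_f=|F_f|^2\re r_f/J$. By Eq.~(\ref{balance}),
\begin{equation}
\sum_fw_f\le1,\qquad w_f\gamma_f=\frac{|F_f|^2+|v_f\cdot u|^2}J. \label{w}
\end{equation}
Hence $\sum_f|v_f\cdot u|^2/\gamma_f\le J$, and $|u|^2\le\beta J$, where
$\beta$ refers to the $Z_a-1$ inputs. Using $|r'|\le2+|u|$ and
Eq.~(\ref{cs}),
\begin{equation}
\gamma(g')=\frac{1+|r'|^2}J\le C\Big(\beta+\sum_fw_f\gamma_f\Big).
\label{gamma}
\end{equation}
With $w_f\le1$ and Eq.~(\ref{netm}) for $\ell=1$ this gives
\begin{equation}
m_1(p)\le C\,m_2(p),\qquad 0<p<1/2. \label{m1}
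\end{equation}

Suppose now that $Z_a\ge d+2$. After omitting the input $f$ at least $d$
inputs remain. Let $\beta^{(f)}$ be the corresponding norm, so that
$|u|^2\le\beta^{(f)}J$. Let $\vartheta_f$ be the angle between $v$ and $v_f$.
Projecting the balance of forces orthogonally to $v$ one gets
$|F_f|\sin\vartheta_f\le2|u|+\sum_{h\ne f}|F_h|$. Therefore
\begin{equation}
w_f\gamma_f\le W_f\equiv
\frac{C}{\sin^2\vartheta_f}\Big(\beta^{(f)}+\sum_{h\ne f}\gamma_h\Big),
\qquad \E W_f^{1/5}\le C\,m_{3-a}(1/5). \label{W}
\end{equation}
Here we used that $\vartheta_f$ is independent of the bracket, and that
$\E(\sin\vartheta_f)^{-2/5}<\infty$ for $d\ge2$. The essential point is that
$W_f$ is independent of $g_f$. Insert
$(w_f\gamma_f)^p\le\gamma_f^{p-1/5}W_f^{1/5}$ in Eq.~(\ref{gamma}) and use
Eq.~(\ref{netm}) with $\ell=2$. For $1/5\le p<1$ this gives
\begin{equation}
m_a(p)\le C\big[m_{3-a}(p/2)^2+m_{3-a}(p-1/5)\,m_{3-a}(1/5)\big]. \label{m2}
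\end{equation}

Eqs.~(\ref{m1}, \ref{m2}) imply $m_2(2/5)\le C_0\,m_2(1/5)^2$, with $C_0$
independent of $T$. By the Paley--Zygmund inequality,
$\gamma(g_2)^{1/5}>m_2(1/5)/2$ with probability at least $1/(4C_0)$. Choose
$\delta_0=1/(8C_0)$. Admissibility then forces $m_2(1/5)\le2T^{1/5}$, and so
$m_2(2/5)\le C$. Eqs.~(\ref{m1}, \ref{m2}) now bound, in this order,
$m_1(2/5)$, then $m_a(3/5)$ for $Z_a\ge d+2$, and then $m_1(9/20)$.

Both $|r_1+r_2-\sigma|^{-1}$ and $|g_1+g_2|^{-1}$ are at most
$\min_a\gamma(g_a)$. The moment of order $21/20$ of this minimum is at most
$m_1(9/20)\,m_2(3/5)$, which proves Eq.~(\ref{edge}). Finally
$\re g_f\ge1/\gamma_f$ gives $\|G\|\le\beta$, where now all the $Z_a$ inputs
are used. The last assertion follows from Eq.~(\ref{netm}) with $\ell=3$.
$\square$

\subsection{A one-sided bound on the phase}

The variable $\gamma(g)$ can have a heavy tail, because a node may be almost
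decoupled from the branches behind it. Such a node acts as a free mass, with
$\im g<0$. A narrow resonance needs an impedance with $\im g\gg\re g$, and we
show that this is much rarer. For $\kappa\ge0$ define
\begin{equation}
\Lambda_\kappa(g)=1+\Big(\frac{\kappa-\im r}{\re r}\Big)_+ .
\end{equation}
Directly from the definition,
\begin{equation}
\Lambda_0(g)=1+\frac{(\im g)_+}{\re g},\qquad
|g|\le\Lambda_1(g),\qquad\Lambda_\kappa(g)\le(\kappa+1)\gamma(g).
\label{Lam}
\end{equation}

{\bf Lemma 2.} For all $p,\kappa\ge0$ and $T$ there are $\tau_0,C>0$ such that
$\E\Lambda_\kappa(g_a)^p\le C$ for $a=1,2$, whenever $\zeta$ is
$T$-admissible and $|\tau|\le\tau_0$.

{\it Proof.} Put $\kappa'=Z_2(\kappa+2)$ and suppose $\kappa'|\tau|\le1$.
Since $\im\tau\le0$, Eqs.~(\ref{balance}, \ref{cs}) give
\begin{align*}
\kappa-\im r'&\le\kappa+2-|\im\tau|\,|u|^2-\sum_f|F_f|^2\im r_f\\
&\le(\kappa'|\tau|^2-|\im\tau|)|u|^2+\sum_f|F_f|^2(\kappa'-\im r_f).
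\end{align*}
The first term in the last line is at most $\re\tau\,|u|^2\le J$. Dividing by
$J$,
\begin{equation}
\Lambda_\kappa(g')\le2+\sum_fw_f\Lambda_{\kappa'}(g_f).
\end{equation}
At a star of type $1$ use $w_f\le1$. At a star of type $2$ use also
$w_f\Lambda_{\kappa'}(g_f)\le(\kappa'+1)W_f$, where $W_f$ is independent of
$g_f$ and $\E W_f^{1/5}\le C$ by Lemma 1. For every $p\ge0$ one obtains
\begin{equation}
\E\Lambda_\kappa(g_1)^p\le C\,\E\Lambda_{\kappa'}(g_2)^p,\qquad
\E\Lambda_\kappa(g_2)^{p+1/5}\le C\,\E\Lambda_{\kappa'}(g_1)^p .
\end{equation}
Thus the assertion for $p$ and all $\kappa$ implies the assertion for
$p+1/5$ and all $\kappa$. It is trivial for $p=0$. $\square$

\subsection{Moments of the resolvent}

For $|\tau|\le1/2$ define
\begin{equation}
\Phi_q=\int_1^{1/|\tau|}x^{q-q_c-1}\,dx .
\end{equation}

{\bf Lemma 3.} Let $q\ge1$. If $\zeta$ is $T$-admissible and $|\tau|$ is
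sufficiently small, depending on $q$ and $T$, then
\begin{equation}
\E\|G_a\|^q\le C\Phi_q\quad(a=1,2),\qquad \E(\re\tr G_1)^q\ge c\,\Phi_q .
\end{equation}

{\it Proof.} Let $\Lambda=\max_f\Lambda_0(g_f)$. For a unit vector
$\xi\in\mathbb C^d$ one has $\xi^*G^{-1}\xi=\tau+z$, with $\re z\ge0$ and
$\im z\le(\Lambda-1)\re z$. Put $\epsilon=|\tau+z|$. Then
$\re\tau+\re z\le\epsilon$ and $|\im\tau|\le\im z+\epsilon$, so
$|\tau|\le2\Lambda\epsilon$. Hence
\begin{equation}
\|G\|\le\min(\beta,\,2\Lambda/|\tau|). \label{cut}
\end{equation}
Integrating Eq.~(\ref{net}) with $\ell=2q_c$ up to this cutoff we get, for
arbitrary inputs in $\Hp$,
\begin{equation}
\E_v\|G\|^q\le C\,\Gamma_{2q_c}^{q_c}\Lambda^q\,\Phi_q. \label{cond}
\end{equation}
If $m_{3-a}(3/5)\le C$, then $\Gamma_{2q_c}^{q_c}$ is bounded in $L^{6/5}$.
By Lemma 2 and H\"older's inequality, $\Gamma_{2q_c}^{q_c}\Lambda^q$ is then
bounded in $L^{11/10}$. This proves the upper bound, except when $a=2$ and
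$Z_1=d+1$. In that case $q_c=1$ and $\Phi_q\ge c|\tau|^{1-q}$. It suffices to
write $\|G_2\|^q\le\|G_2\|(2\Lambda/|\tau|)^{q-1}$ and to use Lemmas 1 and 2.

For the lower bound, by Lemma 1 all the inputs of a star of type $1$ lie in a
fixed compact subset of $\Hp$ with probability at least $1/2$. Let
$S=\sum_fX_f$ and $\beta_0=\|S^{-1}\|$. Write $G^{-1}=P+iP'$ with $P,P'$ real
symmetric. For such inputs, on the event $\beta_0\le1/|\tau|$, one has
$cS\le P\le CS$ and $-CS\le P'\le CS$. Therefore
\[
\re G=(P+P'P^{-1}P')^{-1}\ge cS^{-1},\qquad
\E(\re\tr G_1)^q\ge c\,\E[\beta_0^q;\ \beta_0\le1/|\tau|].
\]
By Appendix A, $\Pb(\beta_0>x)\asymp x^{-q_c}$ for $x\ge1$. For a large fixed
$K$ it follows that $\Pb(K^j<\beta_0\le K^{j+1})\ge cK^{-jq_c}$. Summing over
$j\ge0$ with $K^{j+1}\le1/|\tau|$ gives the lower bound. $\square$

\section{The limit of zero frequency}

\subsection{Imaginary frequencies}

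For $\zeta=\eta\in(0,1]$ the impedances are positive and
$\eta/2\le\hat g\le1/\eta$. So for any choice of $s$
\begin{equation}
\tau/2\le g\le1/\sigma. \label{apriori}
\end{equation}
With the normalization (\ref{norm}) this gives $\sigma\le1$ and $\tau\le2$.

{\bf Lemma 4.} The laws $\nu_2$, for $\zeta\in(0,1]$, are tight in
$(0,\infty)$. In particular these $\zeta$ are $T$-admissible for a common $T$.

{\it Proof.} We show that a failure of tightness would split the network into
a stiff and a soft part, in contradiction with Maxwell's count.

If tightness fails, there is a sequence $\eta\to0$ along which $g_1$ and $g_2$
converge in law in $[0,\infty]$ and the limit of $g_2$ has an atom at $\infty$
or at $0$. By Eq.~(\ref{norm}) this atom has mass less than one. Multiply $s$
by a factor tending sufficiently slowly to $\infty$, respectively to $0$. With
the new scale, $g_a$ converges in law to a variable equal to $\infty$ with
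probability $\alpha_a$ and to $0$ otherwise, and $0<\alpha_2<1$.
Eq.~(\ref{apriori}) shows that now $\sigma,\tau\to0$.

Couple the stars so that the versors are fixed and the inputs converge almost
surely. Call an impedance stiff if it tends to $\infty$. Any $d$ of the
versors are almost surely linearly independent. If at least $d$ inputs other
than $e$ are stiff, then $M_e^{-1}\to0$ and $g_e'$ is stiff. Otherwise there
is a real vector $\xi$ orthogonal to the versors of those stiff inputs, with
$\xi\cdot v_e=1$. Then $g_e'\le\xi^TM_e\xi\to0$. In particular
$0<\alpha_1<1$.

Let $n_a$ be the number of stiff inputs of a star of type $a$. Both $g_e$ and
$g_e'$ are stiff exactly when $g_e$ is stiff and $n_a>d$. Hence
\begin{equation}
\alpha_1\alpha_2=\frac1{Z_a}\E[n_a;\ n_a>d]\le\Pb(n_a>d). \label{core}
\end{equation}
The inequality is strict for $a=2$, because $Z_2>d+1$.

On the event $n_a>d$ one has $G\to0$. So in the last identity of
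Eq.~(\ref{trace}) only the stiff inputs contribute to the limit, and
\[
\sum_eg_eG_{ee}\,1(g_e>1,\ g_e'>1)\longrightarrow d\,1(n_a>d).
\]
Each term lies in $[0,1]$. Take expectations, divide by $Z_a$ and sum over
$a$:
\[
\sum_a\frac d{Z_a}\Pb(n_a>d)=
\lim\E\Big[\frac{r_1+r_2-2\sigma}{r_1+r_2-\sigma};\ g_1>1,\ g_2>1\Big]
\le\alpha_1\alpha_2 .
\]
This contradicts Eqs.~(\ref{iso}, \ref{core}). $\square$

\subsection{The homogeneous equation}

Call \emph{homogeneous solution} a pair of laws $(\nu_1,\nu_2)$ on $\Hp$ which
is reproduced by Eq.~(\ref{star}) with $\sigma=\tau=0$, and for which
$\E|g_1+g_2|^{-21/20}$ and all the positive moments of $|g_a|$ are finite.

{\bf Lemma 5.} In a homogeneous solution $\arg g_1$ and $\arg g_2$ are almost
surely equal to the same constant $\theta$. Two homogeneous solutions with
$\theta=0$ differ only by multiplication by a positive constant.

{\it Proof.} Put $\xi_e=(g_e+g_e')Gv_e=g_e'M_e^{-1}v_e$. Then
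$\xi_e\cdot v_e=1$ and $\xi_e^*M_e\xi_e=g_e'$, that is
\begin{equation}
\frac{g_e'}{|g_e+g_e'|^2}=\sum_{f\ne e}g_f|G_{ef}|^2. \label{flux}
\end{equation}

Suppose that the impedances carry marks $y\ge0$ with all moments finite.
Suppose that $(g_e',y_e')$ has the law of the marked impedance $(g_a,y_a)$ and
is independent of $(g_e,y_e)$, and that
\begin{equation}
\frac{y_e'}{|g_e+g_e'|^2}\le\sum_{f\ne e}y_f|G_{ef}|^2. \label{mark}
\end{equation}
We claim that equality then holds almost surely. Multiply by $\re g_e$, sum
over $e$, and use $G_{ef}=G_{fe}$ and the real part of Eq.~(\ref{flux}):
\[
\sum_e\frac{y_e'\re g_e}{|g_e+g_e'|^2}\le
\sum_f\frac{y_f\re g_f'}{|g_f+g_f'|^2}.
\]
Taking expectations gives $H_a\le H_{3-a}$, where
$H_a=\E[y_a\re g_{3-a}/|g_1+g_2|^2]$ is finite by H\"older's inequality. This
holds for both values of $a$, so $H_1=H_2$, and the claim follows.

Take first $y=|g|$. Then Eq.~(\ref{mark}) is the triangle inequality applied
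to Eq.~(\ref{flux}). Almost surely $G_{ef}\ne0$, since it is a nonzero
multiple of $v_f^TM_e^{-1}v_e$ and $v_e$ is independent of $M_e$ and $v_f$.
Equality thus forces all the inputs $f\ne e$ to have the same argument. They
are independent and there are at least two of them, so this argument is
constant. By homogeneity the output has the same argument.

Consider next two positive solutions $g$ and $\tilde g$. Two steps of the
recursion, made with common versors, define a continuous map of the compact
convex set of couplings of $\nu_2$ and $\tilde\nu_2$ into itself. By the
Schauder--Tychonoff theorem it has a fixed point. With its image under one
step, this is a joint solution in the sense of the bivariate equation of
\cite{aldous}. Take $y=\tilde g$. Since
\[
\tilde g_e'=\min\{\xi^T\tilde M_e\xi:\ \xi\cdot v_e=1\},
\]
the choice $\xi=\xi_e$ gives Eq.~(\ref{mark}). Equality means that $\xi_e$ is
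the minimizer, so $\tilde M_eM_e^{-1}v_e$ is parallel to $v_e$ for almost
every $v_e$. Hence $\tilde M_e=\rho M_e$. Taking the trace shows that $\rho$
does not depend on the versors. Then
$\sum_{f\ne e}(\tilde g_f-\rho g_f)X_f=0$ for almost all versors, so
$\tilde g_f/g_f=\rho$ for every $f\ne e$. By independence this ratio is
constant, and by homogeneity the output has the same ratio. $\square$

\subsection{Selection of the phase}

{\bf Lemma 6.} There is a homogeneous solution $(\nu_1^0,\nu_2^0)$ on
$(0,\infty)$ such that, for every $T$ and every sequence of $T$-admissible
points $\zeta\to0$, one has $\sigma,\tau\to0$ and $\nu_a\to\nu_a^0$.

{\it Proof.} Such sequences exist by Lemma 4. By Lemma 1 the laws $\nu_a$ are
tight in $\Hp$. Pass to a subsequence on which $\nu_a$, $\sigma$ and $\tau$
converge. By Eq.~(\ref{edge}) $B$ is bounded. By tightness and Fatou's lemma,
$\re A$ and $\re B$ are bounded away from zero. If $\tau$ had a nonzero limit,
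then $\sigma=\zeta^2/\tau\to0$, in contradiction with $\tau A=\sigma B$. So
$\tau\to0$. Lemma 3 gives $|A|\le C\log(1/|\tau|)$, and the same identity
shows that $\sigma\to0$.

By Lemmas 1 and 2 and Eq.~(\ref{Lam}), the limit is a homogeneous solution.
Let $\theta\in(-\pi/2,\pi/2)$ be its phase. By Eq.~(\ref{edge}), $B$ converges
to $\E[g_1g_2/(g_1+g_2)]$ computed with the limit laws, so $\arg B\to\theta$.
We claim that
\begin{equation}
\arg A\longrightarrow-\theta. \label{argA}
\end{equation}
Since $A=s^2B$, this gives $\theta=0$. The second part of Lemma 5 and
Eq.~(\ref{norm}) then show that the limit does not depend on the subsequence,
which proves the lemma.

If $Z_1\ge d+2$, both $\tr G_a$ are uniformly integrable by Lemma 1. Their
limits have argument $-\theta$, and Eq.~(\ref{argA}) follows.

Let $Z_1=d+1$. Then $\Phi_1=\log(1/|\tau|)\to\infty$, while $\E\tr G_2$ stays
bounded. For ${\bf g}\in\Hp^{d+1}$ define
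\[
\psi({\bf g},\tau)=\E_v\tr\Big(\tau+\sum_fg_fX_f\Big)^{-1}.
\]
Couple the inputs so that ${\bf g}\to e^{i\theta}{\bf x}$ almost surely, with
${\bf x}$ positive. By Eq.~(\ref{cond}) the holomorphic functions
$\psi(\cdot,\tau)/\Phi_1$ are locally uniformly bounded, hence equicontinuous.
Therefore
\[
e^{i\theta}\psi({\bf g},\tau)
=e^{i\theta}\psi(e^{i\theta}{\bf x},\tau)+o(\Phi_1)
=\psi({\bf x},e^{-i\theta}\tau)+o(\Phi_1).
\]
Since $|\arg(e^{-i\theta}\tau)|\le\pi/2+|\theta|<\pi$, one has for $y>0$
\[
\Big|\frac1{y+e^{-i\theta}\tau}-\frac1{y+|\tau|}\Big|
\le\frac{C_\theta|\tau|}{(y+|\tau|)^2}.
\]
By Appendix A, for fixed ${\bf x}$ the smallest eigenvalue of $\sum_fx_fX_f$
is less than $t$ with probability $\asymp t$, for $t\to0$. It follows that
\[
\psi({\bf x},e^{-i\theta}\tau)=\psi({\bf x},|\tau|)+O(1),\qquad
\psi({\bf x},|\tau|)\ge c({\bf x})\Phi_1 .
\]
Thus, almost surely, the imaginary part of
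$e^{i\theta}\psi({\bf g},\tau)/\Phi_1$ tends to zero and its real part has a
positive lower limit. These variables are bounded in $L^{11/10}$, as shown
after Eq.~(\ref{cond}). So the same two statements hold for their
expectations, and hence for $e^{i\theta}A/\Phi_1$. This proves
Eq.~(\ref{argA}). $\square$

\subsection{Continuation to real frequencies}

{\bf Lemma 7.} There are $\omega_0>0$ and $T$ such that every $\zeta$ with
$|\zeta|<\omega_0$ is $T$-admissible. For $\zeta\to0$ one has
$\sigma,\tau\to0$ and $\nu_a\to\nu_a^0$. Moreover, for $|\zeta|<\omega_0$,
\begin{equation}
s\asymp1\quad(Z_1\ge d+2),\qquad
s\asymp\sqrt{\log(1/|\zeta|)}\quad(Z_1=d+1). \label{s}
\end{equation}

{\it Proof.} Fix a metric for the weak convergence of laws on $\Hp$. The
function
\[
\Psi(\zeta)=|\sigma|+|\tau|+{\rm dist}(\nu_2,\nu_2^0)
\]
is continuous. Choose $T$ with $\nu_2^0(\gamma\ge T)<\delta_0$. This is an
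open condition on the law, so there is $\delta>0$ such that
$\Psi(\zeta)\le\delta$ implies that $\zeta$ is $T$-admissible.

A sequence $\zeta\to0$ with $\Psi(\zeta)=\delta$ would be $T$-admissible, and
Lemma 6 would give $\Psi(\zeta)\to0$. Hence $\Psi$ omits the value $\delta$ on
some quarter disc $\{\eta>0,\ \omega\ge0,\ |\zeta|<\omega_0\}$. This set is
connected, and $\Psi(\eta)\to0$ by Lemmas 4 and 6. So $\Psi<\delta$ on the
whole quarter disc, and Lemma 6 gives the convergence.

Decrease $\omega_0$ if necessary. Then $|B|\asymp1$, and $|A|\asymp\Phi_1$ by
Lemma 3. Thus $s^2\asymp\Phi_1$. For $q_c>1$ this means $s\asymp1$. For
$q_c=1$ it means $s^2\asymp\log(s/|\zeta|)\to\infty$, and Eq.~(\ref{s})
follows because $\log s=o(s^2)$. $\square$

\section{Spectrum, local density of states and transport}

We take $\omega_0$ so small that Lemma 7 applies for $|\zeta|<\omega_0$, and
also Lemma 3 with $q=1,2$.

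\subsection{Absolutely continuous spectrum}

We use the following standard criterion \cite{simon}. If the Poisson
integrals of a finite measure are bounded in $L^2(I)$ along a sequence
$\eta\to0$, with $I$ an interval, then the measure is absolutely continuous in
the interior of $I$.

{\it Proof of Theorem 1.} Let $I$ be a compact interval in $(0,\omega_0)$. By
Lemmas 3 and 7, $\E\|\G_{ii}\|^2\le Cs^{-2}\Phi_2$ is bounded for
$\omega\in I$ and small $\eta$. By Fatou's lemma
$\liminf_{\eta\to0}\int_I\|\G_{ii}\|^2d\omega$ is almost surely finite. So all
the $\mu_i$ are almost surely absolutely continuous in $(0,\omega_0)$. There
is no atom at zero, because
\[
\E\mu_i(\{0\})\le\frac\eta d\,\E\tr\G_{ii}(\eta)\le C\tau\Phi_1\longrightarrow0 .
\]
Finally, the laws of $\re\tr G_a$ are tight in $(0,\infty)$ by Lemma 1, and
$s$ stays bounded when $\eta\to0$ at fixed $\omega>0$. Hence the limit in
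Eq.~(\ref{fatou}) is almost surely positive. $\square$

{\it Proof of Corollary 1.} The moments of $\mu_i$ as a measure in the variable
$\omega^2$ depend on finite neighborhoods of $i$. So for a uniformly chosen
node $\mu_i$ converges in law to the corresponding measure on the tree. With
Theorem 1 this gives the first assertion. Moreover
\[
\sum_{\omega_k\le\omega_1}|\psi_k(i)|^4\le
d^2(\mu_i\otimes\mu_i)\{(\omega,\omega'):\ \omega=\omega'\le\omega_1\}.
\]
The set on the right is closed, and on the tree it has measure zero. The
portmanteau theorem gives the second assertion. $\square$

\subsection{Moments and limit law}

{\it Proof of Theorem 2.} For small $\omega$, Lemma 3 with exponent $q+1$
permits passing to the limit (\ref{fatou}) in the moment of order $q$. By
Lemma 3, for every $q\ge1$,
\begin{equation}
\langle D_i(\omega)^q\rangle\asymp s^{-q}\Phi_q,\qquad
I_q(\omega)\asymp\Phi_q/\Phi_1^q, \label{mom}
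\end{equation}
where $s$ has the order (\ref{s}) at $|\zeta|=\omega$ and $|\tau|=\omega/s$.
If $Z_1\ge d+2$, then $|\tau|\asymp\omega$ and $\Phi_1\asymp1$, and it remains
to evaluate the integral $\Phi_q$. If $Z_1=d+1$, then
$\Phi_q\asymp(s/\omega)^{q-1}$ and $\Phi_1\asymp s^2\asymp\log(1/\omega)$.
$\square$

{\it Proof of Theorem 3.} Let $x_a$ have the law $\nu_a^0$, which satisfies
Eq.~(\ref{hom}). By Eqs.~(\ref{fatou}, \ref{maxwell}) and uniform
integrability,
\begin{equation}
D(\omega)=\frac2\pi\lim_{\eta\to0}\frac{\re A}s
=\frac2\pi\lim_{\eta\to0}s\re B. \label{D}
\end{equation}
So $D(\omega)D_i(\omega)$ is the limit in law of
$\frac4{\pi^2d}\re B\,\re\tr G_a$ for $\eta\to0$. By Lemma 7, $B\to B_0$ and
$G_a\to G_a^0$ in law for $\zeta\to0$, with no restriction on the ratio
$\eta/\omega$. This proves the limit law. If $Z_1\ge d+2$, Lemma 1 gives
$A\to A_0<\infty$, so $s^2\to A_0/B_0$. Both statements on $D(\omega)$ now
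follow from Eqs.~(\ref{s}, \ref{D}). $\square$

\subsection{Transport of energy}

The use of current conservation to obtain ballistic transport on a tree comes
from \cite{aw2}. Here the bound has to be uniform for $\omega\to0$.

{\it Proof of Theorem 4.} Put $\phi=\mathcal E\delta_e$ and
$\chi=\zeta^{-1}R^*\phi$, so that $\zeta\phi+R\chi=\delta_e$. Let $f=(i,j)$ be
an edge such that the branch at $i$ does not contain $e$; the case $f=e$ is
allowed. On this branch the equations give
$\chi=\pm\phi_f\,\G^{(j)}v_f\delta_i$. Substituting this at the edge $e$, and
at the edges $h\ne f$ incident to $i$, one finds
\begin{equation}
\phi_e=\frac s{r_1+r_2-\sigma},\qquad|\phi_h|=|F_h|\,|\phi_f|. \label{phi}
\end{equation}
Here $r_1,r_2$ belong to the two directions of $e$, and the $F_h$ are the
forces of Eq.~(\ref{balance}) for the output $f$.

In particular $\E\phi_e=sB=A/s$. So the mean spectral measure of
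$\sqrt{RR^*}$ at $e$ equals $\langle\mu_i\rangle$, and the spectral theorem
gives
\begin{equation}
\eta\sum_f|\phi_f|^2\le\re\phi_e,\qquad
\lim_{\eta\to0}\eta\,\E\sum_f|\phi_f|^2=\frac\pi4D(\omega). \label{ward}
\end{equation}
By Eq.~(\ref{mom}) and $s^2\asymp\Phi_1$, one has $D(\omega)\asymp s$ for
small $\eta$.

Let $r_f$ refer to the direction of $f$ towards $e$. By
Eqs.~(\ref{balance}, \ref{phi}), the sum of $|\phi_f|^2\re r_f$ over the edges
at any fixed distance from $e$ is at most
\[
|\phi_e|^2\re(r_1+r_2)\le\frac{2s^2}{|r_1+r_2-\sigma|}.
\]
Call an edge good if both its impedances have $\gamma\le K$. Then
$\re r_f\ge1/K$. So the good edges within distance $n$ contribute at most
$C(n+1)Ks^2$ to $\E\sum_f|\phi_f|^2$.

The group of type-preserving automorphisms of the tree is unimodular and
transitive on the edges. The mass transport principle \cite{al2} therefore
allows us to exchange the roles of $e$ and $f$ under the expectation:
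\[
\E\sum_f1(f\text{ not good})|\mathcal E_{fe}|^2
=\E\Big[1(e\text{ not good})\sum_f|\mathcal E_{fe}|^2\Big]
\le C\,\frac s\eta\,K^{-1/50}.
\]
In the last step we used Eqs.~(\ref{edge}, \ref{ward}), H\"older's inequality
and $\Pb(e\text{ not good})\le CK^{-9/20}$, for $K\ge1$. With
$n=b/(\eta D(\omega))$, the upper limit in the theorem is thus at most
$C(bK+K^{-1/50})$. For $b<1$ choose $K=b^{-50/51}$; for $b\ge1$ there is
nothing to prove. $\square$

\subsection{Discussion}

The value of $q_c$ agrees with the tail of the local density of states which
was attributed in \cite{parisi,benetti} to a node with almost coplanar
contacts. Theorem 2 shows that no larger cluster changes the order of any
moment, and Eq.~(\ref{cut}) identifies where this tail ends. For $d=3$, $Z=6$
the indicator $I_2$ diverges logarithmically, and $D(\omega)$ has a finite
limit, so the rise of $D$ seen in simulations is not a divergence.

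The isostatic points $(3,6)$ in $d=2$, $(4,12)$ in $d=3$ and $(7,42)$ in $d=6$,
simulated in \cite{pernici}, all have $Z_1=d+1$. There the peak is a true
divergence. It was suggested in \cite{pernici} that its height is due to the
nodes of large degree. It is in fact carried by the nodes of degree $d+1$: by
Lemma 1 and Eq.~(\ref{s}), the mean of $D_i(\omega)$ on the other nodes tends
to zero.

\section{Conclusion}

At every isostatic point of the biregular tree, in every dimension $d\ge2$,
the lowest modes of the Laplacian random block matrix are extended and
transport energy ballistically. Their inhomogeneity is governed by the single
number $q_c=(Z_1-d+1)/2$. The avoided localization transition, defined by the
divergence of $I_2$, occurs exactly for $Z_1\le d+3$.

The following questions are not answered here.

(i) The constant $\omega_0$ comes from a compactness argument. For $d=3$,
$Z=6$ the simulations \cite{parisi,benetti} suggest that the modes are extended
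up to $\omega\approx2.4$.

(ii) With fluctuating degrees two nodes of degree $d+1$ can be adjacent. Then
Eq.~(\ref{W}) is no longer available at every second step, and the exponents
may change.

(iii) Corollary 1 gives no rate. On a random graph with $N$ nodes one expects
the typical inverse participation ratio at a fixed small frequency to be of
order $1/N$.

\section{Appendix A: Sums of random projectors}

We prove Eq.~(\ref{net}) for arbitrary numbers
$\gamma_1\ge\dots\ge\gamma_n>0$. For $d\ge2$ and a fixed unit vector $\xi$,
one has $\Pb(|\xi\cdot v|\le t)\asymp\min(t,1)$.

Put $\delta_f=\sqrt{\gamma_f/x}$ and $\delta=\delta_\ell$. If $\delta\ge1$
the bound is trivial. Otherwise choose a $\delta$-net of the unit sphere with
at most $C\delta^{1-d}$ points. If $\beta>x$, there is a real unit vector
$\xi$ with $|\xi\cdot v_f|\le\delta_f$ for all $f$. The nearest point $\xi'$
of the net satisfies $|\xi'\cdot v_f|\le2\max(\delta_f,\delta)$. Therefore
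\[
\Pb_v(\beta>x)\le C\delta^{1-d}\,\delta^{n-\ell}\prod_{f\le\ell}\delta_f
\le C(\Gamma_\ell/x)^{\ell/2},
\]
because $n-\ell\ge d-1$.

When all the $\gamma_f$ equal $1$, the bound with $\ell=n-d+1$ is sharp for
$x\ge1$. Let $\xi$ be a unit vector orthogonal to $v_1,\dots,v_{d-1}$. If the
other $n-d+1$ versors satisfy $|\xi\cdot v_f|<(nx)^{-1/2}$, then $\beta>x$.
This event has probability at least $cx^{-(n-d+1)/2}$.

\end{document}
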